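# Analysis of the Cheapest Variance Reducer and an Optimal Online Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction methods such as SVRG and SAMPLEVR estimate the full gradient of a sum of $n$ functions at a sequence of points. We ask how much is lost by choosing the batch sizes and the variance reducer on the fly, compared with an estimator that knows all points and the covariance of the gradients in advance. We first bound the cost of every estimator from below by the value $\Gamma$ of a small semidefinite program. We then propose PREFIXVR, which sees the points one at a time and learns the covariance from a pilot sample. Up to lower-order terms it uses $O(\Gamma)$ gradients, provided that the tolerated variance is at least $1/n$ times the variance of one stochastic gradient. If the tolerance is smaller by a factor $\chi$, the loss is $O(\ln\chi/\ln\ln\chi)$, and no online estimator does better.

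## Introduction

Training a model on $n$ instances usually means solving

$$\min_{\omega\in\mathbb R^p}F(\omega),\qquad F(\omega)=\frac1n\sum_{i=1}^n f_i(\omega),\tag{1}$$

where any regulariser is included in the $f_i$. A full gradient costs $n$ evaluations. A stochastic gradient costs one, but is noisy. SVRG (Johnson and Zhang 2013) subtracts the gradient of the same instance at a snapshot, and adds the full gradient there.

The paper *Analysis of the Variance Reduction in SVRG and a New Acceleration Method*, called the SAMPLEVR paper below, names these three terms the variance source, the variance reducer and the progressive direction. It measures the staleness of the reducer by the squared distance to the snapshot, and replaces the full gradient by the mean of a growing sample. It also suggests adapting a method dynamically to the variance that can be tolerated.

That suggestion raises a question. Suppose that points arrive one at a time, each with a tolerated variance. **Can a dynamic rule meet these tolerances about as cheaply as the best estimator designed in hindsight for those points and that data covariance?**

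The answer is yes until the tolerances demand full gradients, and we determine the loss beyond that point. The main idea is to measure staleness by a regression residual, separately for each batch size. The contributions are as follows:

- A lower bound $\Gamma$ is proved for all estimators, including biased, nonlinear and adaptive ones (Theorem 1).
- An online method, PREFIXVR, attains $\Gamma$ up to an explicit factor $\rho(\chi)$ and lower-order terms (Theorem 2). A matching lower bound shows that this factor is optimal (Theorem 3).
- The guarantee is extended, at an additive cost, to points produced by a stable optimiser from the estimates themselves (Theorem 4).

We review related work first, and then present the framework and the lower bound. The new method and a comparison on ridge regression follow. All proofs of the theorems are in the support materials at the end.

## Related work

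SVRG places the reducer at a snapshot, and SARAH (Nguyen et al. 2017) places it at the previous point. PathVR (Zhou 2026) chooses batch sizes and refresh times from step lengths. The closest online method is MICE (Carlon et al. 2020). It keeps a chain of earlier points, allocates samples along it, and edits the chain by comparing immediate costs. To our knowledge, none of these methods has a guarantee against the best estimator in hindsight.

The offline problem is better understood. Xu (2019) optimises networks of pairwise differences. Schaden and Ullmann (2020) construct best linear unbiased estimators from groups of correlated quantities, and Croci, Willcox, and Wright (2023) allocate samples among the exponentially many groups by semidefinite programming. These methods need all quantities in advance, and their optimality is within linear estimators. Our result removes both restrictions when evaluations have equal cost, at the price of the factor $\rho$.

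Several ingredients are borrowed.

- For given batch sizes, our estimate is the regression estimator for nested samples (Anderson 1957).
- The lower bound follows the superpopulation method of survey sampling (Godambe and Joshi 1965). As $n\to\infty$, $\Gamma$ becomes the least trace of an enclosing ellipsoid, which also appears in private mean estimation (Nikolov and Tang 2024).
- Sampling by residuals is due to Deshpande et al. (2006), and determinant potentials are used in online row sampling (Cohen, Musco, and Pachocki 2016).
- Buying with probability proportional to need over price comes from online facility location (Meyerson 2001), where a ratio of the form $\ln/\ln\ln$ also occurs (Fotakis 2008).
- Theorem 4 uses random rounding as in Impagliazzo et al. (2022).

## Analysis of the cost in a general framework

### Framework

Let $n\ge2$, and fix points $\omega_1,\dots,\omega_m$ and tolerances $v_1,\dots,v_m>0$. The points may be inner iterates or successive snapshots. Until Theorem 4, they do not depend on the estimator's random choices.

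Write $h_i(t)=\nabla f_i(\omega_t)$ and $\bar h(t)=\nabla F(\omega_t)$. We call $(h_i(t))$ the *table*. An *estimator* reads entries at unit cost, possibly adaptively and at random, and returns $\gamma_1,\dots,\gamma_m$. The requirement is

$$\mathbb E\|\gamma_t-\bar h(t)\|^2\le v_t\qquad(t=1,\dots,m).\tag{2}$$

An *offline* estimator may read any entry at any time. An *online* estimator follows Algorithm 1.

**Algorithm 1** The framework of online gradient estimation

For $t=1,\dots,m$:

1. Receive $\omega_t$ and $v_t$.
2. Read any entries $h_i(s)$ with $s\le t$.
3. Output $\gamma_t$.

The usual methods have a single reference point $r(t)<t$:

$$\gamma_t=\frac1{b_t}\sum_{i\in I_t}\big[h_i(t)-c_t\,h_i(r(t))\big]+c_t\,\gamma_{r(t)},\tag{3}$$

where $I_t$ is a fresh sample of $b_t$ instances. Table 1 lists examples.

Table 1: Existing estimators in the form (3).

| Estimator | Reference point | $c_t$ |
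|---|---|---|
| Mini-batch gradient; snapshot estimate of SAMPLEVR | none | 0 |
| Inner step of SVRG or SAMPLEVR | latest snapshot | 1 |
| SARAH | previous point | 1 |

### The analysis of the cost

The *covariance* of a table is the $m\times m$ matrix

$$G_{st}=\frac1{n-1}\sum_{i=1}^n\langle h_i(s)-\bar h(s),\,h_i(t)-\bar h(t)\rangle .$$

Choose $\phi_1,\dots,\phi_m\in\mathbb R^m$ with $\langle\phi_s,\phi_t\rangle=G_{st}$, and define

$$\Gamma=\inf\Big\{\operatorname{tr}J:\ 0\prec J\preceq nI,\ \ \phi_t^{\mathrm T}\big(J^{-1}-\tfrac1nI\big)\phi_t\le v_t\ \text{ for all }t\Big\}.\tag{4}$$

The $\phi_t$ are unique up to an orthogonal map, so $\Gamma$ is well defined. An eigenvalue of $J$ is the number of samples spent on one direction of the noise. The eigenvalue $n$ removes that direction entirely.

An estimator is *valid for $G$ with cost $N$* if, on every table with covariance $\preceq G$ and in every dimension $p$, it satisfies (2) and reads at most $N$ entries in expectation. It may know $G$.

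**Theorem 1.** *Every estimator that is valid for $G$, online or offline, has cost at least $\Gamma$.*

For the estimators in Table 1, the bound holds on each individual data set. Once their parameters are fixed, their cost does not depend on the table, and their error is a monotone function of its covariance (Lemma 1). Hence, if they satisfy (2) on one table with covariance $G$, they are valid for $G$. No tuning to the data brings their cost below $\Gamma$.

## PREFIXVR: a new online variance reducer

PREFIXVR draws one random permutation $\pi$ of the instances. At each point it evaluates a prefix of that order. Put

$$\ell=\lceil\log_2n\rceil,\qquad n_j=\min\{2^j,n\}\quad(0\le j\le\ell),\qquad w_j=\frac1{n_{j-1}}-\frac1{n_j}\quad(1\le j\le\ell).$$

Let $\bar h_j(s)$ be the mean of $h_{\pi(1)}(s),\dots,h_{\pi(n_j)}(s)$. Let $S_j$ be the set of times whose batch size is at least $n_j$.

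The method uses a working covariance $K$, revealed row by row. Write $\|x\|_K^2=x^{\mathrm T}Kx$, and let $e_t$ be the $t$-th unit vector. The *staleness of level $j$* at time $t$ is

$$d_j=\min\big\{\|e_t-a\|_K^2:\ a\in\mathbb R^m\text{ is supported on }S_j\big\}.\tag{5}$$

Let $a_j$ be a minimiser. Thus $d_j$ is the variance left after predicting the gradient of an instance at $\omega_t$ from its gradients at the times in $S_j$.

**Algorithm 2** PREFIXVR

Draw $\pi$ uniformly and set all $S_j=\emptyset$. For $t=1,\dots,m$:

1. Obtain $K_{st}$ for $s\le t$. Add $t$ to $S_0$, and compute (5).
2. While $\sum_{j=1}^{\ell}w_jd_j>v_t$: draw $j$ with probability proportional to $w_jd_j/n_j$, add $t$ to $S_0,\dots,S_j$, and recompute (5).
3. Evaluate the first $n_j$ instances at $\omega_t$, for the largest $j$ with $t\in S_j$.
4. Output
$$\gamma_t=\bar h_0(t)+\sum_{j=1}^{\ell}\sum_{s\in S_j}a_{j,s}\big[\bar h_j(s)-\bar h_{j-1}(s)\big].$$

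Each level supplies a variance reducer, built from $\bar h_{j-1}$, and a progressive direction, built from $\bar h_j$. Gradients are evaluated only at the current point.

The covariance is normally unknown. To learn it, we need a bound on individual gradients.

**Assumption 1.** *With $\omega_t$ we receive an index $r(t)\in\{0,\dots,t-1\}$ and a number $B_t>0$. Each vector $g_i(t)=h_i(t)-h_i(r(t))$ is within $B_t$ of the mean of these vectors over $i$. Here $h_i(0)=0$.*

If gradients are bounded by $L$, as in the SAMPLEVR paper, take $r(t)=0$ and $B_t=2L$. If they are $L$-Lipschitz, then for $t>1$ any earlier point may be used, with $B_t\ge2L\|\omega_t-\omega_{r(t)}\|$.

Let $\mathcal C(t)=\{t,r(t),r(r(t)),\dots\}\setminus\{0\}$, and define

$$D_{st}=\sum_{u\in\mathcal C(s)\cap\mathcal C(t)}B_u^2,\qquad W=\min\Big\{\sum_tb_t:\ b_t>0,\ \sum_{u\in\mathcal C(t)}\frac{B_u^2}{b_u}\le v_t\text{ for all }t\Big\}.$$

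Thus $W$ is the total batch size that the bounds $B_t$ prescribe for the scheme (3).

Given $\tau\in(0,1]$, the *pilot* draws $k=\lceil(24m/\tau)\ln(6m^2/\tau)\rceil$ independent uniform pairs $(i,i')$ of distinct instances, independently of $\pi$. It evaluates them at every point. Let $\hat G_{st}$ be the average over the pairs of $\frac12\langle h_i(s)-h_{i'}(s),h_i(t)-h_{i'}(t)\rangle$, and set $K=3(\hat G+\tau D)$.

Finally, put

$$\chi=\max\Big\{1,\ \max_t\frac{G_{tt}}{nv_t}\Big\},\qquad \rho(\chi)=\frac{e+\ln\chi}{\ln(e+\ln\chi)}.$$

The algorithm uses neither $\chi$ nor $\Gamma$.

**Theorem 2.** *In both cases below, PREFIXVR is unbiased and satisfies (2).*

*(a) With $K=G$, its expected cost is at most $m+175\,\rho(\chi)\,\Gamma$.*

*(b) Under Assumption 1 and with $K$ from the pilot, its expected cost, including the pilot, is at most*

$$C\rho(\chi)\,(\Gamma+\tau W)+C\,\frac{m^2}{\tau}\ln\frac{2m}{\tau},$$

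*where $C$ is an absolute constant.*

For $W\ge m^2$, the choice $\tau=m/\sqrt W$ makes the overhead $m\sqrt W$ up to logarithms. To see that this is of lower order, fix $m$, $G\ne0$ and the $B_t$. Multiply all tolerances by $\epsilon\to0$, with $n=\Omega(1/\epsilon)$. By (4), $\Gamma\ge(1/n+v_t/G_{tt})^{-1}$ whenever $G_{tt}>0$, so $\Gamma=\Omega(1/\epsilon)$. With $\tau=\sqrt\epsilon$, the overhead is only $O(\epsilon^{-1/2}\ln(1/\epsilon))$.

The case $\chi=1$ means that each tolerance could be met by a fresh sample of at most $n$ instances, which is the setting of SAMPLEVR. In that case, knowing the future and the covariance is worth only a constant factor. For smaller tolerances, the growth of $\rho$ cannot be avoided.

**Theorem 3.** *Let $m\ge2$ divide $n$, and let $v_t=1/n$. There is a covariance $G$ with $\chi=(2m)^m$ such that an offline estimator is valid with cost $2n$, while every valid online estimator has cost at least $mn/2$.*

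Since $\rho((2m)^m)=\Theta(m)$, the optimal competitive ratio is $\Theta(\rho(\chi))$.

In training, later points depend on earlier estimates. We handle this under a stability condition.

**Assumption 2.** *Each $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i-\nabla F\|\le B$ everywhere. The point $\omega_t$ is a function of $\gamma_1,\dots,\gamma_{t-1}$. If $\omega_t^\circ$ denotes the run with exact gradients, then $\|\omega_t-\omega_t^\circ\|\le\Lambda\sum_{s<t}\|\gamma_s-\nabla F(\omega_s)\|$ for some $\Lambda>0$.*

Gradient descent on convex $F$ with step size $\eta\le2/L$ is nonexpansive, so it has $\Lambda=\eta$. Given its inner indices, an epoch of SAMPLEVR is a Lipschitz function of the snapshot and the progressive direction. Its snapshots therefore satisfy the inequality with some $\Lambda$.

Let $v_t=v$ and $\alpha\in(0,1)$. Take a cubic grid of side $\delta=8pm^3\Lambda\sqrt{2v}/\alpha^2$ with a uniform random shift, and let $[\omega]$ be the centre of the cell containing $\omega$. Run PREFIXVR at the points $[\omega_t]$, with $r(t)=0$ and $B_t=B$. To each output add the mean of

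$$b=\lceil32L^2\Lambda^2p^3m^6/\alpha^4\rceil$$

fresh differences $\nabla f_i(\omega_t)-\nabla f_i([\omega_t])$, and call the result $\gamma_t$.

**Theorem 4.** *Under Assumption 2, there is an event $\mathcal A$ of probability at least $1-\alpha$ such that $\mathbb E[\mathbf 1_{\mathcal A}\|\gamma_t-\nabla F(\omega_t)\|^2]\le2v$ for all $t$. On $\mathcal A$, the cost is $2mb$ plus the cost of PREFIXVR on the points $[\omega_t^\circ]$. Given the shift, Theorem 2 applies to these points.*

The term $2mb$ is large, but it depends on neither $v$ nor $n$.

## Performance evaluation

The comparison is analytical; no experiments were run.

### Ridge regression

Here each $\nabla f_i$ is affine in $\omega$, so $G$ has rank at most $p+1$. In (4), take $J$ equal to $\min\{n,\max_tG_{tt}/v_t\}$ on the span of the $\phi_t$, and arbitrarily small on its complement. This gives

$$\Gamma\le(p+1)\max_t G_{tt}/v_t.\tag{6}$$

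The leading term in the cost of PREFIXVR is thus bounded independently of the number of points. The method is not told that the loss is quadratic.

### Comparison with single reference points

Let $f_i(\omega)=\frac12(x_i^{\mathrm T}\omega)^2$, where the $x_i$ run through $\{\pm1\}^p$ equally often. Then $G_{st}=\frac{n}{n-1}(p-1)\langle\omega_s,\omega_t\rangle$. Choose $m$ unit vectors with $|\langle\omega_s,\omega_t\rangle|\le\frac12$ for $s\ne t$. Normalised random sign vectors show that $p=O(\ln m)$ suffices. Take $n\ge2p/v$, so that $\chi=1$.

For every reference point and coefficient, $\|\omega_t-c_t\omega_{r(t)}\|^2\ge\frac34$. The fresh batch in (3) therefore has variance at least $3(p-1)/(4b_t)$, and every scheme of that form costs at least $3m(p-1)/(4v)$. By (6), PREFIXVR costs $O(p^2/v)$ as $v\to0$. The saving is a factor $\Omega(m/\ln m)$.

## Conclusion

A variance reducer can be chosen online at a cost within $O(\rho(\chi))$ of the best estimator in hindsight, up to lower-order terms, and this factor is optimal. It is constant when fresh samples of size at most $n$ would meet the tolerances. The result concerns accurate estimates. For long runs with very small batches, the pilot and the rounding correction can dominate the cost, and we do not claim that these terms are optimal.

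## References

*Analysis of the Variance Reduction in SVRG and a New Acceleration Method.* Manuscript.

Anderson, T. W. 1957. Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *Journal of the American Statistical Association* 52.

Carlon, A.; Espath, L.; Holdorf, R.; and Tempone, R. 2020. Multi-iteration stochastic optimizers. arXiv:2011.01718.

Cohen, M. B.; Musco, C.; and Pachocki, J. 2016. Online row sampling. In *APPROX/RANDOM*.

Croci, M.; Willcox, K.; and Wright, S. 2023. Multi-output multilevel best linear unbiased estimators via semidefinite programming. *Computer Methods in Applied Mechanics and Engineering* 413.

Deshpande, A.; Rademacher, L.; Vempala, S.; and Wang, G. 2006. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2.

Fotakis, D. 2008. On the competitive ratio for online facility location. *Algorithmica* 50.

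Godambe, V. P., and Joshi, V. M. 1965. Admissibility and Bayes estimation in sampling finite populations I. *Annals of Mathematical Statistics* 36.

Impagliazzo, R.; Lei, R.; Pitassi, T.; and Sorrell, J. 2022. Reproducibility in learning. In *STOC*.

Johnson, R., and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*.

Meyerson, A. 2001. Online facility location. In *FOCS*.

Nguyen, L.; Liu, J.; Scheinberg, K.; and Takáč, M. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*.

Nikolov, A., and Tang, H. 2024. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. In *ITCS*.

Schaden, D., and Ullmann, E. 2020. On multilevel best linear unbiased estimators. *SIAM/ASA Journal on Uncertainty Quantification* 8.

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

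Xu, H. 2019. Optimal measurement network of pairwise differences. arXiv:1906.08599.

Zhou, Q. 2026. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807.

## Support materials

### A variance identity

**Lemma 1.** *Let $y_1,\dots,y_n\in\mathbb R^m$ sum to zero, and let $\pi$ be a uniform permutation. Then $\sum_{i,s}y_{i,s}h_{\pi(i)}(s)$ has mean zero and expected squared norm $\sum_i\|y_i\|_G^2$.*

*Proof.* Since $\sum_iy_i=0$, we may centre each column of the table. The mean is then zero, and

$$\mathbb E\langle h_{\pi(i)}(s),h_{\pi(i')}(s')\rangle=(\mathbf 1_{i=i'}-1/n)\,G_{ss'}.$$

Expanding the square gives $\sum_i\|y_i\|_G^2-\frac1n\|\sum_iy_i\|_G^2$. ∎

The error of each estimator in Table 1 has this form, with random coefficients that are independent of the table.

### Proof of Theorem 1

Fix $\kappa\in(0,1)$ and $\varepsilon>0$. Let $\Theta,\Xi_1,\dots,\Xi_n$ be independent $p\times m$ matrices with independent centred Gaussian entries, of variance $1/\varepsilon$ in $\Theta$ and $1$ in the $\Xi_i$. Put

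$$h_i(t)=\kappa\,p^{-1/2}(\Theta+\Xi_i)\phi_t .$$

Let $\bar\Xi$ be the mean of the $\Xi_i$, and let $\mathcal E$ be the event that

$$\frac{\kappa^2}{p}(\Xi_i-\bar\Xi)^{\mathrm T}(\Xi_i-\bar\Xi)\preceq\frac{n-1}{n}I\quad\text{for all }i.$$

By the law of large numbers, $\mathbb P(\mathcal E)\to1$ as $p\to\infty$. On $\mathcal E$, the table has covariance $\preceq G$. We may assume that no entry is read twice, so the expected number of reads is at most $N+nm\,\mathbb P(\mathcal E^c)=N+o(1)$.

*The posterior.* Let $P_i$ be the orthogonal projection onto the span of those $\phi_t$ for which $h_i(t)$ is read. Put $J=\sum_iP_i$. Then $0\preceq J\preceq nI$, and $\operatorname{tr}J$ is at most the number of reads.

The event that a given set of entries is the one read depends only on those entries and the estimator's random seed. Hence, given the transcript including the seed, the posterior is the same as if this set had been fixed in advance.

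Consider corresponding rows $\vartheta$ of $\Theta$ and $\zeta_i$ of $\Xi_i$, and put $z_i=\vartheta+\zeta_i$. The observations are the $P_iz_i$, so $\vartheta$ has posterior covariance $(\varepsilon I+J)^{-1}$. Moreover,

$$\bar z=\frac1n\sum_iP_iz_i+\Big(I-\frac Jn\Big)\vartheta+\frac1n\sum_i(I-P_i)\zeta_i .$$

The last sum is independent of $\vartheta$ and of the observations. Thus $\bar z$ has posterior covariance

$$\Sigma=\Big(I-\frac Jn\Big)^2(\varepsilon I+J)^{-1}+\frac1n\Big(I-\frac Jn\Big)=\frac{n+\varepsilon}{n}\Big(\tilde J^{-1}-\frac1nI\Big),\qquad \tilde J=\frac{n(J+\varepsilon I)}{n+\varepsilon}.$$

The rows remain independent. So $\bar h(t)$ is conditionally Gaussian, with some mean $\mu_t$ and covariance $(\kappa^2s_t/p)I$, where $s_t=\phi_t^{\mathrm T}\Sigma\phi_t$.

*The error.* Project $\gamma_t-\bar h(t)$ onto a hyperplane orthogonal to $\gamma_t-\mu_t$, and let $Y$ be the squared norm of the result. Conditionally, $Y$ is $\kappa^2s_t/p$ times a chi-squared variable with $p-1$ degrees of freedom. Since $s_t$ is bounded, $\mathbb EY^2$ is bounded uniformly in $p$. Validity and the Cauchy–Schwarz inequality give

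$$v_t\ge\mathbb E[\mathbf 1_{\mathcal E}Y]\ge\kappa^2\,\mathbb E\Big[\phi_t^{\mathrm T}\Big(\tilde J^{-1}-\frac1nI\Big)\phi_t\Big]-o(1).\tag{7}$$

By convexity of the matrix inverse, (7) remains true with $\mathbb E\tilde J$ in place of $\tilde J$. This matrix lies between $\frac{n\varepsilon}{n+\varepsilon}I$ and $nI$, and its trace is at most $N+\varepsilon m+o(1)$. Take convergent subsequences as $p\to\infty$ and then as $\kappa\to1$. The limit is feasible in (4), so $\Gamma\le N+\varepsilon m$. Let $\varepsilon\to0$. ∎

Assumption 1 does not weaken this bound. On $\mathcal E$, the squared distance of $g_i(t)$ from its mean is at most $\frac{n-1}n\|\phi_t-\phi_{r(t)}\|^2$, where $\phi_0=0$. This is at most $B_t^2$ whenever some table with covariance $G$ satisfies the assumption.

### The cost of the sampling rule

**Lemma 2.** *Let $K_{st}=\langle\psi_s,\psi_t\rangle$ with $\psi_t\in\mathbb R^m$, and let $\theta>\pi$, where $\pi$ here denotes the constant. Suppose that $M\succ0$ satisfies $\psi_t^{\mathrm T}M^{-1}\psi_t\le v_t/\theta$ for all $t$. Then the expected cost of Algorithm 2 is at most*

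$$m+\frac{12\,n\ln\det(I+M/n)}{\ln(\theta/\pi)}.$$

*Proof.* Charge $n_j$ whenever level $j$ is drawn in step 2. The cost is at most $m$ plus the total charge. A drawn level has $d_j>0$ before the draw and $d_j=0$ after it, so there are at most $m\ell$ draws.

Let $Q_j$ project onto the orthogonal complement of $\{\psi_s:s\in S_j\}$, so that $d_j=\|Q_j\psi_t\|^2$. Define

$$\Psi=\sum_{j=1}^{\ell}n_j\ln\det\big(I+MQ_jM/n_j^2\big).$$

Each summand is nonnegative and never increases.

*One draw.* Suppose that level $j$ is drawn. Then $Q_j$ becomes $Q_j-uu^{\mathrm T}$, where $u=Q_j\psi_t/\sqrt{d_j}$. Put $X=Q_jM/n_j$. By the matrix determinant lemma, the $j$-th determinant is multiplied by

$$1-u^{\mathrm T}X(I+X^{\mathrm T}X)^{-1}X^{\mathrm T}u=u^{\mathrm T}(I+XX^{\mathrm T})^{-1}u .$$

For any matrix $A$ and vector $y$, we have $y^{\mathrm T}(I+AA^{\mathrm T})^{-1}y=\min_x\{\|x\|^2+\|y-Ax\|^2\}$. Since $Q_j$ is a contraction,

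$$\begin{aligned}
d_j\,u^{\mathrm T}(I+XX^{\mathrm T})^{-1}u
&=\min_x\big\{\|x\|^2+\|Q_j(\psi_t-Mx/n_j)\|^2\big\}\\
&\le\psi_t^{\mathrm T}(I+M^2/n_j^2)^{-1}\psi_t=:d_j^* .
\end{aligned}$$

Hence $\Psi$ drops by at least $n_j\ln(d_j/d_j^*)$.

*The comparison values.* Since $n_j\le2n_{j-1}$, we have $w_jn_j^2\le2(n_j-n_{j-1})$. For every $s>0$, it follows that

$$\sum_j\frac{w_jn_j^2}{n_j^2+s^2}\le2\int_0^\infty\frac{dx}{x^2+s^2}=\frac\pi s .$$

Applying this to the eigenvalues of $M$ gives

$$V^*:=\sum_jw_jd_j^*\le\pi\,\psi_t^{\mathrm T}M^{-1}\psi_t\le\pi v_t/\theta .$$

*The expected drop.* Before a draw, $V:=\sum_jw_jd_j>v_t$. Put $Z=\sum_jw_jd_j/n_j$. The conditional expected charge is $V/Z$. By the log-sum inequality, the conditional expected drop in $\Psi$ is at least

$$\frac1Z\sum_{j:\,d_j>0}w_jd_j\ln\frac{d_j}{d_j^*}\ \ge\ \frac VZ\ln\frac V{V^*}\ \ge\ \frac VZ\ln\frac\theta\pi .$$

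Summing over the draws shows that the expected total charge is at most $\Psi_0/\ln(\theta/\pi)$, where $\Psi_0$ is the initial potential.

*The initial potential.* Initially $Q_j=I$. An eigenvalue $s$ of $M$ contributes $\sum_jn_j\varphi(n_j)$, where $\varphi(x)=\ln(1+s^2/x^2)$ is decreasing. For $j<\ell$ we have $n_j=2(n_j-n_{j-1})$, and the last term is at most $\int_0^n\varphi$. The contribution is therefore at most

$$3\int_0^n\varphi(x)\,dx=6\int_0^s\arctan\frac ny\,dy\le12\int_0^s\frac{n\,dy}{n+y}=12\,n\ln\Big(1+\frac sn\Big).$$

The first equality follows by differentiating in $s$. The inequality uses $\arctan z\le2z/(1+z)$, obtained by integrating $1/(1+z^2)\le2/(1+z)^2$. Summing over the eigenvalues completes the proof. ∎

### Proof of Theorem 2

*The variance.* Condition on the pilot and on the draws in step 2. These determine the coefficients and are independent of the permutation. Since $\bar h_\ell=\bar h$,

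$$\bar h(t)-\gamma_t=\sum_{j=1}^{\ell}\sum_s(e_t-a_j)_s\big[\bar h_j(s)-\bar h_{j-1}(s)\big].$$

The bracket weights the permuted instances by the vector

$$u_j=\mathbf 1_{\{1,\dots,n_j\}}/n_j-\mathbf 1_{\{1,\dots,n_{j-1}\}}/n_{j-1}.$$

This vector sums to zero and has squared norm $w_j$. For $j'>j$, the vector $u_{j'}$ is constant on the support of $u_j$, so the two are orthogonal. Lemma 1 shows that $\gamma_t$ is unbiased, with conditional variance

$$\sum_jw_j\|e_t-a_j\|_G^2.\tag{8}$$

If $K=G$, step 2 makes (8) at most $v_t$.

*A comparison matrix.* Let $J$ be feasible in (4), and put

$$M_0=\Big(J^{-1}-\frac1nI+\frac1{n\chi}I\Big)^{-1}.$$

By the definition of $\chi$, we have $\phi_t^{\mathrm T}M_0^{-1}\phi_t\le2v_t$.

Let $x$ be an eigenvalue of $J$, let $s$ be the corresponding eigenvalue of $M_0$, and let $\lambda>0$. If $x\le n/2$, then $s\le2x$, so $n\ln(1+\lambda s/n)\le2\lambda x$. If $x>n/2$, then $s\le n\chi$ gives

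$$n\ln(1+\lambda s/n)\le2x\ln(1+\lambda\chi)\le2x(\lambda+\ln\chi).$$

Consequently,

$$n\ln\det(I+\lambda M_0/n)\le2(\lambda+\ln\chi)\operatorname{tr}J.\tag{9}$$

Fix $\theta=\pi(e+\ln\chi)$. For part (a), apply Lemma 2 with $M=2\theta M_0$. By (9), the expected cost is at most $m+24(2\pi+1)\rho(\chi)\operatorname{tr}J$. Taking the infimum over $J$ proves (a).

*The pilot.* Let $A$ be the positive semidefinite matrix contributed by one pair $(i,i')$. Then $\mathbb EA=G$. For $x\in\mathbb R^m$, put $y_u=\sum_{t:\,u\in\mathcal C(t)}x_t$. Assumption 1 gives

$$x^{\mathrm T}Ax=\frac12\Big\|\sum_uy_u\big(g_i(u)-g_{i'}(u)\big)\Big\|^2\le2m\sum_uB_u^2y_u^2=2m\,x^{\mathrm T}Dx .$$

The map $x\mapsto y$ is triangular with unit diagonal, so $D\succ0$. Both $G_\tau=G+\tau D$ and $\hat G_\tau=\hat G+\tau D$ lie between $\tau D$ and $3mD$. Let $\beta$ be the least number with

$$\beta^{-1}G_\tau\preceq\hat G_\tau\preceq\beta G_\tau .$$

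Then always $\beta\le3m/\tau$.

We use the following case of the matrix Chernoff bound (Tropp 2012, Theorem 1.1). If independent positive semidefinite $m\times m$ matrices have norms at most $R$ and their sum has mean $I$, then the spectrum of the sum lies in $[\frac12,2]$ except with probability $2me^{-1/(8R)}$.

Apply it to the $k$ matrices $G_\tau^{-1/2}(A+\tau D)G_\tau^{-1/2}/k$, with $R=3m/(\tau k)$. By the choice of $k$, we get $\mathbb P(\beta>2)\le\tau/(3m)$. Hence $\mathbb E\beta\le3$.

Since $G\preceq(\beta/3)K$, expression (8) is at most $\beta v_t/3$. Taking expectations proves (2).

*The cost with the pilot.* Condition on the pilot, and let $(b_u)$ attain $W$. Define

$$\xi_t=\Big(\phi_t,\ \sqrt\tau\sum_{u\in\mathcal C(t)}B_ue_u\Big)\in\mathbb R^{2m},\qquad M_1=M_0\oplus\operatorname{diag}(\tau b_u).$$

The $\xi_t$ have Gram matrix $G_\tau$, and $\xi_t^{\mathrm T}M_1^{-1}\xi_t\le3v_t$. Equivalently, $\xi_t\xi_t^{\mathrm T}\preceq3v_tM_1$.

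Choose $\psi_t\in\mathbb R^m$ with Gram matrix $K$. Since $0\prec K\preceq3\beta G_\tau$, there is a surjective linear contraction $T$ with $\psi_t=\sqrt{3\beta}\,T\xi_t$. Put $\lambda=9\beta\theta$ and $M=\lambda TM_1T^{\mathrm T}\succ0$. Then $\psi_t\psi_t^{\mathrm T}\preceq(v_t/\theta)M$, so Lemma 2 applies.

Using $T^{\mathrm T}T\preceq I$, inequality (9) and $\ln(1+x)\le x$, we obtain

$$n\ln\det(I+M/n)\le n\ln\det(I+\lambda M_1/n)\le2(\lambda+\ln\chi)\operatorname{tr}J+\lambda\tau W .$$

Now $\mathbb E\lambda\le27\theta$. Insert this in Lemma 2, take the infimum over $J$, and add the $2km$ evaluations of the pilot. This proves (b). ∎

### Proof of Theorem 3

Put $q=\sqrt{2m}$. Let $G$ be the Gram matrix of

$$\phi_t=q^te_m+m^{-1/2}e_t\quad(t<m),\qquad \phi_m=q^me_m .$$

Then $\chi=q^{2m}=(2m)^m$.

*Offline.* Read all of column $m$. For each $t<m$, average $h_i(t)-q^{t-m}h_i(m)$ over $n/m$ distinct random instances, and add $q^{t-m}\bar h(m)$. By Lemma 1, the variance is at most

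$$\frac mn\,\|\phi_t-q^{t-m}\phi_m\|^2=\frac1n .$$

The cost is at most $2n$.

*Online.* The vector $y=e_m-\sqrt m\sum_{s<t}q^se_s$ is orthogonal to $\phi_1,\dots,\phi_{t-1}$. It satisfies $\langle y,\phi_t\rangle=q^t$ and

$$\|y\|^2\le m\sum_{s=0}^{t-1}q^{2s}\le2m\,q^{2t-2}=q^{2t}.$$

Hence $\phi_t$ is at distance at least $1$ from the span of its predecessors. Let $P$ project onto that span, and let $u$ be the unit vector along $(I-P)\phi_t$.

Use the random table from the proof of Theorem 1. Let $k_t$ be the number of entries of column $t$ read before $\gamma_t$ is output. Enlarge the transcript at that time by all entries of the earlier columns. No later column has been read, so the matrix $J$ of the enlarged transcript is $nP+k_tuu^{\mathrm T}$.

The derivation of (7) applies to this transcript. Together with Jensen's inequality, it gives

$$\frac1n\ge\kappa^2\Big(\frac1{\mathbb Ek_t+\varepsilon}-\frac1n\Big)-o(1).$$

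Thus $\mathbb Ek_t\ge n/(1+\kappa^{-2})-\varepsilon-o(1)$. Also $\sum_t\mathbb Ek_t\le N+o(1)$. Letting $p\to\infty$, then $\kappa\to1$ and $\varepsilon\to0$, gives $N\ge mn/2$. ∎

### Proof of Theorem 4

Run a second copy of PREFIXVR on the points $[\omega_t^\circ]$, with the same random bits. Given the shift, these points are fixed, so Theorem 2 applies to this copy. Let $\mathcal A_t$ be the event that $[\omega_s]=[\omega_s^\circ]$ for all $s\le t$. On $\mathcal A_t$, the two copies agree through time $t$.

The event $\mathcal A_t$ is determined before the fresh batch at time $t$ is drawn. The error of that batch has conditional mean zero and second moment at most $L^2p\delta^2/(4b)\le v$. Therefore

$$\mathbb E\big[\mathbf 1_{\mathcal A_t}\|\gamma_t-\nabla F(\omega_t)\|^2\big]\le2v .$$

Assumption 2 now gives $\mathbb E[\mathbf 1_{\mathcal A_{t-1}}\|\omega_t-\omega_t^\circ\|]\le\Lambda m\sqrt{2v}$.

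Put $R=2\Lambda m^2\sqrt{2v}/\alpha$. By Markov's inequality, the probability that $\mathcal A_{t-1}$ holds and $\|\omega_t-\omega_t^\circ\|\ge R$ is at most $\alpha/(2m)$. The probability that $\omega_t^\circ$ is within $R$ of a cell boundary is at most $2pR/\delta=\alpha/(2m)$.

Hence $\mathbb P(\mathcal A_{t-1}\setminus\mathcal A_t)\le\alpha/m$ for each $t$. The event $\mathcal A=\mathcal A_m$ has all the stated properties. ∎
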